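\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\E{\mathbf{E}}
\def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\H{\mathbf{H}} \def\I{\mathbf{I}}
\def\M{\mathbf{M}} \def\N{\mathbf{N}} \def\Q{\mathbf{Q}} \def\T{\mathbf{T}}
\def\U{\mathbf{U}} \def\V{\mathbf{V}} \def\W{\mathbf{W}} \def\X{\mathbf{X}}
\def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}} \def\e{\mathbf{e}} \def\x{\mathbf{x}}
\def\Gam{\boldsymbol{\Gamma}} \def\O{\mathcal{O}} \def\EE{\mathbb{E}}
\def\cG{\mathcal{G}} \def\cP{\mathcal{P}} \def\cY{\mathcal{Y}} \def\iu{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\He}{He}
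\newcommand{\nF}[1]{\|#1\|_F}
\allowdisplaybreaks

\title{Subspace descent with rotations diagonalizes every matrix\\ in polylogarithmically many sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian subspace descent over positive definite matrices costs $\O(n)$ operations per iteration, but its iteration bound grows with the condition number of the objective. We remove this dependence for $\tr(\A\X\A^*\X^{-1})$, whose minimization amounts to the non-Hermitian eigenvalue problem. The factor of the iterate is rotated between descent steps, so that the coordinate directions adapt to the Hessian. The result is a randomized norm-reducing Jacobi method of the kind introduced by Eberlein in 1962, a family for which no global linear rate appears to have been known. We prove linear convergence on every complex matrix, defective ones included, at a rate that depends only on $n$. With a small regularizer, a small random perturbation of the input and occasional exceptional sweeps, the method diagonalizes an arbitrary matrix to backward error $\epsilon$ in $\mathrm{polylog}(n/\epsilon)$ sweeps, that is, in $\O(n^3\,\mathrm{polylog}(n/\epsilon))$ operations. None of the bounds involves an eigenvalue gap. The analysis is in exact arithmetic.
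\end{abstract}

\section{Introduction}
Given $\A\in\mathbb{C}^{n\times n}$ with $n\ge2$ and $\nF{\A}\le1$, and a parameter $0\le\mu\le 1/(2n)$, this work studies the problem
\begin{align}
\min_{\X\in\mathbb{P}^n} f(\X):=\tr(\A\X\A^*\X^{-1})+\mu\tr(\X+\X^{-1}), \label{problem}
\end{align}
where $\mathbb{P}^n$ is the manifold of Hermitian positive definite matrices. If $\X=\B\B^*$, the first term equals $\nF{\B^{-1}\A\B}^2$. Its infimum is $\sum_i|\lambda_i|^2$, where $\lambda_i$ are the eigenvalues of $\A$, and it is attained exactly when $\B^{-1}\A\B$ is normal. Solving \eqref{problem} for small $\mu$ is therefore the non-unitary part of diagonalizing $\A$.

The three traces in \eqref{problem} are complex versions of building blocks of the function class of \citet{DR23}. Their randomized Riemannian subspace descent (RRSD) algorithm changes two columns of the Cholesky factor of $\X$ at a time, at a cost of $\O(n)$. On a smooth and strongly geodesically convex objective with condition number $\kappa_H$, it takes $\O(n^2\kappa_H\log(1/\epsilon))$ iterations. As they point out, the total cost is then no better than that of gradient descent. It is natural to ask whether such cheap updates can also escape the condition number. Problem \eqref{problem} is a demanding test. For $\mu=0$, the Hessian at a minimizer has eigenvalues $|\lambda_i-\lambda_j|^2$, so it can be arbitrarily ill-conditioned, and for defective $\A$ there is no minimizer.

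Our starting point is that the coordinate directions of RRSD depend on the factor $\B$, and not only on $\X$. Multiplying $\B$ by a plane rotation costs $\O(n)$ and leaves $\X$ unchanged, but it changes these directions. If rotations keep $\B^{-1}\A\B$ close to diagonal, then the Hessian is close to diagonal in the current coordinates, and coordinate-wise step-sizes compensate for its conditioning. We call the resulting algorithm Riemannian subspace descent with rotations (RSDR). It has two variants.
\begin{itemize}
\item The \emph{plain} variant applies Jacobi rotations to the Hermitian part of $\B^{-1}\A\B$. Up to the step-size, diagonal scalings and the regularizer, it is the method of \citet{Eb62}, in the form studied by \citet{Ve76}, with random pivots.
\item The \emph{aligned} variant adapts each rotation to the two diagonal entries involved. On rare iterations it also performs a unitary \emph{exceptional sweep}, which prevents stagnation.
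\end{itemize}

Table~\ref{tab} lists the guarantees, where a \emph{sweep} stands for $n^2$ iterations. The main result is the last row: polylogarithmically many sweeps diagonalize every matrix. The two rows with forward error use $\mu=0$ and add no noise to the input. They show that the diagonal converges linearly to the exact spectrum, even for a Jordan block.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Input & Error & Iterations\\ \hline
RRSD & condition number $\kappa_H$ & objective & $\O(n^2\kappa_H\log(1/\epsilon))$\\ \hline
Plain (Cor.~\ref{cor-all}) & any $\A$, random phase & forward & $\O(n^8\log(n/\epsilon))$\\ \hline
Aligned (Cor.~\ref{cor-all}) & any $\A$ & forward & $\O(n^4\log^{19}(n)\log(n/\epsilon))$\\ \hline
Plain (Cor.~\ref{cor-kappa}) & real spectrum, $\kappa<\infty$ & backward & $\O(n^2\log^3(n\kappa/\epsilon))$\\ \hline
Aligned (Thm.~\ref{thm-main}) & any $\A$, perturbed & backward & $\O(n^2\log^{19}(n)\log^3(n/\epsilon))$\\ \hline
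\end{tabular}
\caption{Iteration complexity of RRSD and of the two variants of RSDR. An iteration costs $\O(n)$ operations, in expectation for the aligned variant. Here $\kappa$ bounds the condition number of an eigenvector matrix of $\A$.}\label{tab}
\end{table}

The proof has two parts. The first is a gradient inequality that involves no gap (Lemma~\ref{lem-pl}). It shows that descent steps make fast progress whenever the departure from normality is comparable to the off-diagonal norm. The second shows that when the departure from normality is much smaller, unitary steps reduce the off-diagonal norm quickly (Lemma~\ref{lem-beta}). For complex spectra the second part is the harder one, and it occupies Sec.~\ref{sec-exc}.

\subsection{Related work}
Coordinate descent on manifolds was developed by \citet{GH23}, \citet{DR23} and \citet{HJM24}. Their rates are expressed through global smoothness constants. We use the basis and the maintained intermediate matrices of \citet{DR23}.

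For Hermitian matrices, Jacobi's method with greedy or random pivots converges linearly; see \citet{DS25} for a unified treatment of random pivots. \citet{GH59} extended the method to normal matrices, and \citet{Vo67} found normal, non-diagonal matrices at which their extension stalls. \citet{Eb62} added norm-reducing shears to treat arbitrary matrices. Her estimate of the norm reduction yields a sublinear decay of the commutator of the iterate with its adjoint. Global convergence was proved under various pivot strategies by \citet{Ve76}, \citet{Ha82} and \citet{BP22}, without a rate. Local quadratic convergence of non-Hermitian Jacobi methods was proved by \citet{Ru68}, \citet{Sh90}, \citet{Me08} and \citet{BMP26}. Shroff also observed experimentally that his method needs few sweeps on random matrices. We know of no earlier global linear rate, and no polylogarithmic bound on the number of sweeps, for a Jacobi-type method on general matrices.

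Bounds with polylogarithmic dependence on $1/\epsilon$ are known for spectral bisection \citep{BGKS} and for shifted QR \citep{BGS}. Spectral bisection can use fast matrix multiplication and has been analyzed in finite precision, so we do not improve the complexity of diagonalization as such. The contribution is a near-cubic guarantee for the Jacobi family.

Several tools are borrowed. The Gaussian perturbation bound is due to \citet{BKMS}, and exceptional sweeps play the role of the exceptional shifts of QR. The regularizer follows \citet{AGLOW}. Dependence on the logarithm of the conditioning of the optimal scaling also appears in the analysis of random Osborne balancing by \citet{AP23}. A random phase is used for normal matrices by \citet{HK25}. The random product formula is that of \citet{Ca19}, and the grouping of pairs by distance is that of the fast multipole method \citep{GR87}.

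\section{Notation and Background}
\subsection{Notation}
The spectral, Frobenius and trace norms are $\|\cdot\|$, $\nF{\cdot}$ and $\|\cdot\|_1$. We write $\langle\Z,\W\rangle=\tr(\Z^*\W)$, $[\Z,\W]=\Z\W-\W\Z$, $\He(\Z)=(\Z+\Z^*)/2$ and $\iu=\sqrt{-1}$. The Frobenius norm of the off-diagonal part of $\Z$ is $\off(\Z)$, and $\sigma_1(\Z)\ge\sigma_2(\Z)\ge\cdots$ are the singular values. Constants in $\O(\cdot)$ are absolute. Arithmetic operations, elementary functions, rounding to an integer and random sampling are exact and have unit cost.

The state of the algorithm is an invertible matrix $\B$, which need not be triangular. We set
\begin{align*}
\X=\B\B^*,\qquad \M=\B^{-1}\A\B=(m_{ij})=\D+\E,
\end{align*}
where $\D=\diag(d_1,\dots,d_n)$ is the diagonal of $\M$, and $\delta_{ij}=d_i-d_j$. Progress is measured by
\begin{align*}
\omega=\nF{\E},\qquad \Delta^2=\nF{\M}^2-\sum_i|\lambda_i|^2,\qquad \Theta=f(\X)-\sum_i|\lambda_i|^2=\Delta^2+\mu\rho,
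\end{align*}
where $\rho=\nF{\B}^2+\nF{\B^{-1}}^2$. The quantity $\Delta$ is Henrici's departure from normality. Deleting the strictly triangular part of a Schur form of $\M$ gives a normal matrix $\N$ with the eigenvalues of $\A$ and with $\nF{\M-\N}=\Delta$.

\subsection{Background on the objective}
Every geodesic through $\X$ has the form $\B e^{2s\Y}\B^*$ with $\Y$ Hermitian, and along it $f$ equals
\begin{align}
\varphi_\Y(s)=\nF{e^{-s\Y}\M e^{s\Y}}^2+\mu\nF{\B e^{s\Y}}^2+\mu\nF{e^{-s\Y}\B^{-1}}^2 .
\end{align}
In an eigenbasis of $\Y$, this is a nonnegative combination of functions $e^{cs}$ with $|c|\le4\|\Y\|$. Hence $\varphi_\Y$ is convex, and $\varphi_\Y''(s)\le e^{4\|\Y\|}\varphi_\Y''(0)$ for $0\le s\le1$. Differentiation gives
\begin{align}
\varphi_\Y'(0)&=2\tr(\Y\Gam),\qquad \Gam:=[\M^*,\M]+\mu(\B^*\B-\B^{-1}\B^{-*}),\label{grad}\\
\varphi_\Y''(0)&=4\nF{[\M,\Y]}^2+4\mu\nF{\B\Y}^2+4\mu\nF{\Y\B^{-1}}^2.\label{hess}
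\end{align}

\section{The Subspace Descent Algorithm with Rotations}
The algorithm starts from $\B=\I$ and maintains $\B$, $\B^{-1}$ and $\M$.

\subsection{Uni-directional update}
Define the weights
\begin{align}
r_i=\|\E\e_i\|^2+\|\E^*\e_i\|^2+\mu\|\B\e_i\|^2+\mu\|\B^{-*}\e_i\|^2,\qquad w_{ij}=|\delta_{ij}|^2+r_i+r_j ,
\end{align}
which resemble the denominator in Eberlein's shear. For $i\ge j$, let $\Gam^{ij}$ agree with $\Gam$ in positions $(i,j)$ and $(j,i)$ and vanish elsewhere. The \emph{descent step} at $(i,j)$ is
\begin{align}
\B\leftarrow\B e^{\Y},\qquad \Y=-\frac{\Gam^{ij}}{16\,w_{ij}} .\label{descent}
\end{align}
We will see that $|\Gamma_{ij}|\le w_{ij}$, and we read $0/0$ as $0$. Only rows and columns $i$ and $j$ of the maintained matrices are read or changed, so the step costs $\O(n)$.

\subsection{Rotating the basis}
For $i<j$, set $u_{ij}=1$ in the plain variant. In the aligned variant set $u_{ij}=\delta_{ij}/|\delta_{ij}|$, with $u_{ij}=1$ if $\delta_{ij}=0$. Let
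\begin{align}
h_{ij}=[\He(\bar u_{ij}\M)]_{ij}=\tfrac12(\bar u_{ij}m_{ij}+u_{ij}\bar m_{ji}),\qquad \cP_0=\sum_{i<j}2|h_{ij}|^2 .
\end{align}
The \emph{rotation step} at $(i,j)$ is $\B\leftarrow\B\Q$, where $\Q$ is the Jacobi rotation that annihilates the $(i,j)$ entry of $\He(\bar u_{ij}\M)$, and $\Q=\I$ if $h_{ij}=0$. This step also costs $\O(n)$.

\medskip\noindent\textbf{One iteration of RSDR.} Draw one of the $n^2+1$ outcomes in $\{1,\dots,n\}^2\cup\{\star\}$ uniformly at random.
\begin{enumerate}
\item On $(i,j)$ with $i\ge j$, take the descent step.
\item On $(i,j)$ with $i<j$, take the rotation step.
\item On $\star$, the plain variant does nothing. The aligned variant performs an exceptional sweep with probability $\ell^{-7}$.
\end{enumerate}
Here $\ell=\log_2n+\ell_0$, where $\ell_0$ is a sufficiently large absolute constant. An exceptional sweep costs $\O(n^3\ell^7)$, so the expected cost of an iteration is $\O(n)$.

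\section{Exceptional Sweeps}\label{sec-exc}
This section concerns the aligned variant, and the constants in $\O(\cdot)$ here do not depend on $\ell_0$. As in Voevodin's examples, the first two kinds of step can stall. Let $n\ge3$, let $\zeta_1,\dots,\zeta_n$ be distinct numbers of modulus one, and take
\begin{align*}
\A=n^{-1/2}\big(\I-\tfrac2n\mathbf{1}\mathbf{1}^*\big)\diag(\zeta_1,\dots,\zeta_n).
\end{align*}
This is a multiple of a unitary matrix, so $\Gam=\mathbf{0}$ at $\B=\I$. Moreover, $h_{ij}$ is a multiple of $(\bar\zeta_i-\bar\zeta_j)\zeta_j+(\zeta_i-\zeta_j)\bar\zeta_i=0$.

An exceptional sweep builds several unitary matrices from the current $\M$: one \emph{deflation} for each of the stages defined below, and one \emph{twist}. Among these and the identity, it selects the $\U$ that minimizes $\off(\U^*\M\U)$ and sets $\B\leftarrow\B\U$. If $\omega=0$, it does nothing. We fix
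\begin{align}
\eta=\ell^{-6},\qquad \alpha=\ell^{-4},\qquad K=10^4 .
\end{align}

\subsection{Stages}
Let $k_{\max}=\lceil\log_2(\sqrt n/\eta^2)\rceil=\O(\ell)$. For $0\le k\le k_{\max}$, tile $\mathbb{C}$ by the half-open squares of the grid of side $2^{-k}\omega/\eta$ through the origin. Two squares of the same level are \emph{adjacent} if their closures meet. We classify a pair $\{i,j\}$, $i\ne j$, by the squares that contain $d_i$ and $d_j$. The pair is \emph{far} if they are non-adjacent at level $0$, and \emph{near} if they are adjacent at level $k_{\max}$. Otherwise it has \emph{level} $k$, the first level at which they are non-adjacent.

For $k\ge1$, join two occupied squares of level $k$ if they are non-adjacent and their parents are adjacent. This graph has degree at most $27$, so greedy coloring splits its edges into at most $53$ matchings. Each matching is a \emph{regular stage} $s$, and its \emph{scale} $\tau_s$ is the side of its squares. Each edge of the matching gives a \emph{cluster}, namely the set of indices $i$ with $d_i$ in one of the two squares. The \emph{pairs of the stage} are those with one index in each of two matched squares.

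Near pairs are distributed over at most $16$ \emph{terminal stages}, whose scale is the side at level $k_{\max}$. At most $15$ of them come in the same way from matchings of distinct adjacent squares. The last has single squares as clusters, and contains all pairs inside a cluster.

There are $\O(\ell)$ stages, and every pair that is not far belongs to exactly one of them. The clusters of a stage are disjoint. Furthermore,
\begin{itemize}
\item $|\delta_{ij}|\le6\tau_s$ whenever $i$ and $j$ lie in the same cluster of $s$;
\item $|\delta_{ij}|\ge\tau_s$ for the pairs of a regular stage, and $|\delta_{ij}|\ge\omega/\eta$ for far pairs;
\item $\tau_s\le\eta\omega/\sqrt n$ for terminal stages.
\end{itemize}
For a cluster $C$, fix $z_C\in\{d_i:i\in C\}$. For $I\subseteq C$, let $\M_I$ be the principal submatrix of $\M-z_C\I$ on $I$. The \emph{excess} $\chi_s$ of a stage is defined by
\begin{align}
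\chi_s^2=\sum_{C\text{ cluster of }s}\ \sum_j\big(\sigma_j(\M_C)-K\tau_s\big)_+^2 .
\end{align}
It is used only in the analysis. We show that a deflation succeeds when some excess is large, and that the twist succeeds in a stalled state when all of them are small.

\subsection{Deflation}
The deflation for stage $s$ treats each cluster $C$ as follows, on a copy of $\M$. Start with $I=C$ and repeat while $I\ne\emptyset$:
\begin{enumerate}
\item Use the power method (Lemma~\ref{lem-power}) to find a unit vector $\x$ that satisfies $|\x^*\M_I\x|\ge\|\M_I\|/4$ with probability at least $1-1/(4n)$.
\item If $|\x^*\M_I\x|<K\tau_s/4$, stop. Otherwise choose $p\in I$, conjugate $\M$ by a Householder reflector on the coordinates $I$ that maps $\e_p$ to a multiple of $\x$, and remove $p$ from $I$.
\end{enumerate}
Each reflector is a product of $\O(n)$ unitary plane transformations. A stage makes at most $n$ calls to the power method, so all the deflations together cost $\O(n^3\ell^2)$.

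\begin{lemma}\label{lem-defl}
With probability at least $3/4$, the deflation for stage $s$ reduces $\off(\M)^2$ by at least $\chi_s^2/64$.
\end{lemma}
\begin{proof}
With probability at least $3/4$, all calls to the power method succeed. Assume this, fix a cluster $C$, and write $\tau=\tau_s$. Suppose that $m$ reflectors are applied, and let $\xi_k$ be the value of $\|\M_I\|$ just before the $k$-th. Then $\xi_k\ge K\tau/4=2500\tau$.

Let $a_q$ and $a_q'$ be the initial and final diagonal entries of $\M_C$, so that $|a_q|\le6\tau$. The $k$-th removed index $p$ has $|a_p'|\ge\xi_k/4$. A reflector differs from the identity by a matrix of trace norm $2$. The $k$-th reflector therefore changes $\M_I$ by at most $4\xi_k$ in trace norm, and hence changes its diagonal by at most $4\xi_k$ in $\ell_1$ norm. For the indices that are never removed, we use $|a_q'|^2\ge|a_q|^2-12\tau|a_q'-a_q|$. This gives
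\begin{align}
\sum_{q\in C}\big(|a_q'|^2-|a_q|^2\big)\ge\sum_{k=1}^m\Big(\frac{\xi_k^2}{16}-36\tau^2-48\tau\xi_k\Big)\ge\frac1{32}\sum_{k=1}^m\xi_k^2 .\label{deflgain}
\end{align}
The trace of the block is preserved, so the left side is also the increase of $\sum_{q\in C}|d_q|^2$.

Let $\sigma_j$ be the singular values of the initial $\M_C$, padded with zeros. Deleting one row and one column shifts the interlacing inequalities by two places. Hence $\xi_k\ge\sigma_{2k-1}$, and the stopping rule gives $\sigma_{2m+1}<K\tau$. It follows that
\begin{align*}
\sum_j(\sigma_j-K\tau)_+^2\le\sum_{j\le2m}\sigma_j^2\le2\sum_{k=1}^m\xi_k^2 .
\end{align*}
The reflectors of one cluster do not affect the diagonal blocks of the others, and $\nF{\M}$ is unchanged. Summing \eqref{deflgain} over the clusters completes the proof.
\end{proof}

\subsection{Twist}
For a matrix $\Z=(z_{ij})$ supported on pairs with $\delta_{ij}\ne0$, let $\cY(\Z)$ be the Hermitian part of the matrix with entries $z_{ij}/\delta_{ij}$ on those pairs and zeros elsewhere. Let $\Pi(\Z)=[\D,\cY(\Z)]$. The commutators of $\D$ with a Hermitian and with a skew-Hermitian matrix are orthogonal for $\re\langle\cdot,\cdot\rangle$, so $\Pi$ is an orthogonal projection for this inner product. If $\Z$ is the restriction of $\E$ to a set of such pairs, then $\Z-\Pi(\Z)$ has entries of modulus $|h_{ij}|$ at $(i,j)$ and $(j,i)$ for each of these pairs. In that case
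\begin{align}
\nF{\Z-\Pi(\Z)}^2\le\cP_0 .\label{parallel}
\end{align}
Thus rotation steps stall only if, on these pairs, $\E$ is nearly the commutator of $\D$ with a Hermitian matrix. The twist rotates along $\iu$ times that matrix.

Let $\E_s$ be the restriction of $\E$ to the pairs of stage $s$. Number the regular stages $1,\dots,S$ so that $\tau_1\ge\dots\ge\tau_S$, and put $\Y_s=\cY(\E_s)$. Let $\U_s$ be a product of $L=\lceil n^2\ell^6\rceil$ independent plane rotations
\begin{align}
\exp\Big(-\iu\alpha\,\frac{n(n-1)}{2L}\,\Y_s^{ij}\Big),
\end{align}
where $\{i,j\}$ is a uniformly random pair and $\Y_s^{ij}$ is the restriction of $\Y_s$ to it. The twist is $\U=\U_1\cdots\U_S$, and it costs $\O(n^3\ell^7)$.

The analysis rests on the following identity. For Hermitian $\Y$, let $q_\Y(\Z)=\tr(\Y[\Z,\Z^*])$. Expanding $\tr(\Y[(\D+\Z)^*,\D+\Z])$ shows that
\begin{align}
2\re\langle[\D,\Y],\Z\rangle=q_\Y(\Z)\qquad\text{whenever $\D+\Z$ is normal.}\label{normal}
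\end{align}
We also have $q_\Y(\iu\alpha\Z)=\alpha^2q_\Y(\Z)$ and
\begin{align}
|q_\Y(\Z)-q_\Y(\Z')|\le2\|\Y\|\,\nF{\Z-\Z'}\big(\nF{\Z}+\nF{\Z'}\big).\label{qlip}
\end{align}

\begin{lemma}\label{lem-twist}
Suppose that $\Delta\le\eta\omega$, $\cP_0\le\eta^2\omega^2$, and $\chi_s\le\eta\omega$ for every stage. Then, with probability at least $1/2$, the twist satisfies $\off(\U^*\M\U)^2\le(1-\alpha^2/2)\,\omega^2$.
\end{lemma}
\begin{proof}
Put $\Z_0=\N-\D$. Then $\D+\Z_0$ is normal and $\nF{\Z_0-\E}\le\eta\omega$.

\medskip\noindent\textbf{Step 1: $\E$ is close to $[\D,\Y]$ for a Hermitian $\Y$ with $\|\Y\|=\O(\ell)$.}
For each cluster of a stage $s$, split $\M_C$ by truncating its singular values at $K\tau_s$, and restrict both parts to the pairs of $s$. The restriction subtracts a block-diagonal part, so it at most doubles the spectral norm and does not increase the Frobenius norm. We obtain
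\begin{align}
\E_s=\E_s'+\E_s'',\qquad\|\E_s'\|\le2K\tau_s,\qquad\nF{\E_s''}\le\eta\omega,
\end{align}
with both parts supported on the pairs of $s$. For a terminal stage, it follows that $\nF{\E_s}\le2K\tau_s\sqrt n+\eta\omega=\O(\eta\omega)$.

For a regular stage, let $\Y_s'=\cY(\E_s')$ and $\F_s=[\D,\Y_s']=\Pi(\E_s')$. Let $\D_s$ be the diagonal matrix with entries $d_i-z_C$ on each cluster $C$ and zeros elsewhere. Then $\|\D_s\|\le6\tau_s$, and $\D-\D_s$ commutes with $\Y_s'$ and $\U_s$. Lemma~\ref{lem-schur} gives the first of the following bounds, and $\F_s=[\D_s,\Y_s']$ gives the second:
\begin{gather}
\|\Y_s'\|=\O(1),\qquad\|\F_s\|=\O(\tau_s),\qquad\nF{\F_s}\le2\omega,\label{good}\\
\nF{\Y_s}\le\omega/\tau_s,\qquad\nF{\Y_s-\Y_s'}\le\eta\omega/\tau_s .\label{bad}
\end{gather}
The bounds in \eqref{bad} use $|\delta_{ij}|\ge\tau_s$.

Next, let $\E_{\rm far}$ be the restriction of $\E$ to the far pairs, and let $\F_{\rm far}=\Pi(\E_{\rm far})$. Then $\|\cY(\E_{\rm far})\|\le\eta\nF{\F_{\rm far}}/\omega$. By \eqref{normal} and $\nF{\Z_0}\le2\omega$,
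\begin{align*}
\nF{\F_{\rm far}}^2=\re\langle\F_{\rm far},\E\rangle
\le\|\cY(\E_{\rm far})\|\,\nF{\Z_0}^2+\eta\omega\nF{\F_{\rm far}}\le5\eta\omega\nF{\F_{\rm far}} .
\end{align*}

Set $\Y=\sum_{s\le S}\Y_s'$ and $\F=[\D,\Y]=\sum_{s\le S}\F_s$. The difference $\E-\F$ is the sum of the terminal matrices $\E_s$, the matrix $\F_{\rm far}$, the matrices $\Pi(\E_s'')$ for $s\le S$, and a term bounded by \eqref{parallel}. Therefore
\begin{align}
\|\Y\|=\O(\ell),\qquad\nF{\E-\F}=\O(\ell\eta\omega)=\O(\alpha\omega/\ell).\label{step1}
\end{align}

\noindent\textbf{Step 2: $\Z:=\U\D\U^*-\D$ is close to $\iu\alpha\E$.}
Let $\widetilde\U_s=\exp(-\iu\alpha\Y_s')$ and $b_s=\tau_s\nF{\U_s-\widetilde\U_s}$. The exponential is $1$-Lipschitz on skew-Hermitian matrices in the Frobenius norm. Lemma~\ref{lem-product} and \eqref{bad} thus give $\EE[b_s]\le\alpha(\ell^{-3}+\eta)\omega$. By Markov's inequality, with probability at least $1/2$,
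\begin{align}
\sum_{s\le S}b_s=\O(\alpha\omega/\ell^2).\label{event}
\end{align}
Assume \eqref{event}, and let $\W_s=\U_1\cdots\U_{s-1}$. Telescoping gives
\begin{align*}
\Z-\iu\alpha\F=\sum_{s\le S}\Big[&\W_s\big(\U_s\D\U_s^*-\widetilde\U_s\D\widetilde\U_s^*\big)\W_s^*
+\W_s\big(\widetilde\U_s\D\widetilde\U_s^*-\D-\iu\alpha\F_s\big)\W_s^*\\
&+\iu\alpha\big(\W_s\F_s\W_s^*-\F_s\big)\Big].
\end{align*}
In the first term $\D$ can be replaced by $\D_s$, so its Frobenius norm is at most $12b_s$. By Taylor's formula and \eqref{good}, the second has Frobenius norm at most $\frac12\alpha^2\nF{[\F_s,\Y_s']}=\O(\alpha^2\omega)$. For the third,
\begin{align*}
\nF{\W_s\F_s\W_s^*-\F_s}&\le\sum_{r<s}\nF{\U_r\F_s\U_r^*-\F_s}\\
&\le\sum_{r<s}\Big(2\alpha\|\Y_r'\|\,\nF{\F_s}+\frac{2b_r}{\tau_r}\|\F_s\|\Big)=\O(\alpha\ell\omega).
\end{align*}
The last step uses $\|\F_s\|=\O(\tau_s)$ and $\tau_s\le\tau_r$, which is why the stages run from coarse to fine. Summing over $s$ and using \eqref{step1}, we get
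\begin{align}
\nF{\Z-\iu\alpha\E}=\O\big(\alpha\omega/\ell^2+\alpha^2\ell^2\omega\big)=\O(\alpha\omega/\ell^2).\label{step2}
\end{align}

\noindent\textbf{Step 3: the gain.}
We apply \eqref{normal} to the two normal matrices $\D+\Z_0$ and $\D+\Z$. By \eqref{qlip}, \eqref{step1} and \eqref{step2},
\begin{align*}
q_\Y(\E)&=q_\Y(\Z_0)+\O(\ell\eta\omega^2)=2\re\langle\F,\Z_0\rangle+\O(\ell\eta\omega^2)=2\omega^2+\O(\ell\eta\omega^2),\\
2\re\langle\F,\Z\rangle&=q_\Y(\Z)=\alpha^2q_\Y(\E)+\O(\alpha^2\omega^2/\ell)=\alpha^2\omega^2\big(2+\O(1/\ell)\big).
\end{align*}
Moreover, $\nF{\Z}^2=\alpha^2\omega^2(1+\O(\ell^{-2}))$ and $|\langle\E-\F,\Z\rangle|=\O(\alpha^2\omega^2/\ell)$. Consequently,
\begin{align*}
\off(\U^*\M\U)^2\le\nF{\U^*\M\U-\D}^2=\nF{\E-\Z}^2=\omega^2-\alpha^2\omega^2\big(1+\O(1/\ell)\big).
\end{align*}
The claim follows when $\ell_0$ is large enough.
\end{proof}

\section{Convergence analysis}
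Descent steps reduce $\Theta$, while unitary steps preserve $\Theta$ and $\rho$. The progress of the unitary steps is measured by
\begin{align}
\Omega=\begin{cases}
\omega^2+\mu\rho=f(\X)-\nF{\D}^2&\text{(aligned)},\\
2\off(\He\M)^2+\mu\rho=f(\X)+\re\tr(\A^2)-2\nF{\He\D}^2&\text{(plain)}.
\end{cases}\label{Omega}
\end{align}
In both cases $0\le\Omega\le2\omega^2+\Theta$. We treat two settings together, each with parameters $R$ and $\theta$:
\begin{enumerate}
\item[(S1)] $\A$ is arbitrary and $\mu=0$. Put $R=n$ and $\theta=0$.
\item[(S2)] $\V^{-1}\A\V$ is diagonal for some $\V$ with $\|\V\|\|\V^{-1}\|\le\kappa$, and $\mu>0$. Put $R=\ln(\kappa/\mu)\ge1$ and $\theta=2n\kappa\mu$.
\end{enumerate}

\subsection{Uni-directional update}
Let $g_{ij}=|\Gamma_{ij}|^2/w_{ij}$ and $\cG=\sum_{i\ge j}g_{ij}$.

\begin{lemma}\label{lem-step}
The descent step at $(i,j)$ reduces $\Theta$ by at least $g_{ij}/16$. The changes of $\Omega$ caused by the descent steps available at a given state sum to at most $\omega\sqrt{\cG}$.
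\end{lemma}
\begin{proof}
We have $[\M^*,\M]_{ij}=[\E^*,\E]_{ij}+\bar\delta_{ij}m_{ij}-\delta_{ij}\bar m_{ji}$. For $i\ne j$ we also have $r_i+r_j\ge2(|m_{ij}|^2+|m_{ji}|^2)$. The Cauchy--Schwarz inequality therefore gives
\begin{align*}
|\Gamma_{ij}|\le\sqrt{r_ir_j}+|\delta_{ij}|\big(|m_{ij}|+|m_{ji}|\big)\le w_{ij}.
\end{align*}
Thus the matrix $\Y$ in \eqref{descent} has norm $y=|\Gamma_{ij}|/(16w_{ij})\le1/16$, and $\Y^2$ is $y^2$ times the projection onto the coordinates $\{i,j\}$. Writing $[\M,\Y]=[\D,\Y]+\E\Y-\Y\E$ in \eqref{hess} yields $\varphi_\Y''(0)\le24y^2w_{ij}$. Together with \eqref{grad},
\begin{align*}
\varphi_\Y(1)-\varphi_\Y(0)\le-2y|\Gamma_{ij}|+12e^{1/4}y^2w_{ij}\le-g_{ij}/16 .
\end{align*}

Since $f$ does not increase, \eqref{Omega} shows that $\Omega$ can increase only through a change of $\D$. For $i=j$ there is none. For $i>j$, the step conjugates the $2\times2$ pivot block. It preserves $d_i+d_j$ and replaces $\delta_{ij}$ by $\delta_{ij}\cosh2y+c\sinh2y$, where $|c|\le|m_{ij}|+|m_{ji}|$. Hence each of $|\delta_{ij}|^2$ and $(\re\delta_{ij})^2$ drops by at most
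\begin{align*}
|\delta_{ij}||c|\sinh4y\le5y|\delta_{ij}||c|\le\sqrt{g_{ij}}\,\sqrt{|m_{ij}|^2+|m_{ji}|^2}.
\end{align*}
This also bounds the increase of $\Omega$ in both variants. Summing over $i>j$ by the Cauchy--Schwarz inequality proves the second claim.
\end{proof}

In particular, all iterates satisfy $f(\X)\le f(\I)\le2$. The next inequality replaces strong convexity. It uses the spectral norm of a good direction, which is logarithmic in setting (S2), instead of its Riemannian length.

\begin{lemma}\label{lem-pl}
In either setting, every state with $f(\X)\le2$ satisfies
\begin{align}
(\Theta-\theta)_+^2\le136R^2(\Theta+\omega^2)\,\cG .
\end{align}
\end{lemma}
\begin{proof}
We first find a Hermitian $\Y$ such that
\begin{align}
\|\Y\|\le R,\qquad\nF{[\M,\Y]}\le3R\Delta,\qquad2\tr(\Y\Gam)\le\theta-\Theta .\label{dir}
\end{align}

\noindent\textbf{Case (S1).} Let $\M=\Q\T\Q^*$ be an upper triangular Schur form, with $\T=(t_{ab})$, and let $\Y=-\Q\diag(1,\dots,n)\Q^*$. Then $\nF{[\M,\Y]}\le n\Delta$ and $\varphi_\Y'(0)=-2\sum_{a<b}(b-a)|t_{ab}|^2\le-\Theta$.

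\noindent\textbf{Case (S2).} Scale $\V$ so that $\|\V\|,\|\V^{-1}\|\le\sqrt\kappa$, and define $\Y$ by $\B e^{2\Y}\B^*=\V\V^*$. Since $\mu\rho\le2$, we have $\|\B\|^2,\|\B^{-1}\|^2\le2/\mu$. Hence $\|\Y\|\le\frac12\ln(2\kappa/\mu)\le R$. The matrix $\B e^\Y$ equals $\V$ times a unitary matrix, so $\N'=e^{-\Y}\M e^\Y$ is normal. Convexity gives $\varphi_\Y'(0)\le\varphi_\Y(1)-\varphi_\Y(0)\le\theta-\Theta$.

To bound the commutator, work in an eigenbasis of $\Y$ with eigenvalues $y_a$, and put $v_{ab}=2(y_a-y_b)$. Normality gives $\sum_{a,b}|N'_{ab}|^2v_{ab}=0$, and so
\begin{align*}
\Delta^2=\sum_{a,b}|N'_{ab}|^2\big(e^{v_{ab}}-1-v_{ab}\big),\qquad\nF{[\M,\Y]}^2=\frac14\sum_{a,b}|N'_{ab}|^2v_{ab}^2e^{v_{ab}} .
\end{align*}
For real $v$ we have $v^2e^v\le(2+2|v|+v^2)(e^v-1-v)$. For $v\le0$ this follows from $e^v-1-v\ge v^2e^v/2$. For $v\ge0$ the difference of the two sides is $2(1+v)(e^v-1-v-v^2/2)\ge0$. As $|v_{ab}|\le4R$, we obtain $\nF{[\M,\Y]}\le(1+2R)\Delta\le3R\Delta$. This establishes \eqref{dir}.

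In both cases $\nF{[\D,\Y]}\le3R\Delta+2R\omega$ and $\sum_ir_i=2\omega^2+\mu\rho$. Therefore
\begin{align*}
\sum_{i,j}w_{ij}|Y_{ij}|^2=\nF{[\D,\Y]}^2+2\sum_ir_i[\Y^2]_{ii}\le17R^2(\Theta+\omega^2).
\end{align*}
By the Cauchy--Schwarz inequality, $|\tr(\Y\Gam)|^2\le2\cG\cdot17R^2(\Theta+\omega^2)$. The lemma now follows from \eqref{dir}.
\end{proof}

\subsection{Unitary updates}
Define the \emph{slope} of the spectrum by
\begin{align*}
\nu=\max_{\lambda_i\ne\lambda_j}\frac{|\lambda_i-\lambda_j|}{|\re(\lambda_i-\lambda_j)|},
\end{align*}
with $\nu=1$ if all eigenvalues coincide. A real spectrum has $\nu=1$, however small its gaps are. For the plain variant we assume $\nu<\infty$. Set
\begin{align}
\beta=\frac1{128\,\ell^{19}}\quad\text{(aligned)},\qquad\beta=\frac1{5\nu^2}\quad\text{(plain)}.
\end{align}
At a given state, let $\cP$ be the sum of the expected decreases of $\Omega$ over the outcomes $(i,j)$ with $i<j$ and the outcome $\star$.

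\begin{lemma}\label{lem-beta}
Every state satisfies $\cP\ge0$ and $\Delta^2+\cP\ge\beta\omega^2$.
\end{lemma}
\begin{proof}
The rotation at $(i,j)$ increases $\nF{\He(\bar u_{ij}\D)}^2$ by $2|h_{ij}|^2$.

\noindent\textbf{Plain variant.} Here $\cP=2\off(\He\M)^2$. Piecewise linear interpolation gives a $\nu$-Lipschitz function $\phi:\mathbb{R}\to\mathbb{C}$ with $\phi(\re\lambda_i)=\lambda_i$, so that $\N=\phi(\He\N)$. For Hermitian $\H$ and $\H'$, expanding in their two eigenbases shows that $\nF{\phi(\H)-\phi(\H')}\le\nu\nF{\H-\H'}$. Since $\phi(\He\D)$ is diagonal,
\begin{align*}
\omega\le\nF{\M-\phi(\He\D)}\le\Delta+\nu\nF{\He\N-\He\D}\le\nu\big(2\Delta+\off(\He\M)\big).
\end{align*}
It follows that
\begin{align}
\beta\omega^2\le\Delta^2+\off(\He\M)^2 .\label{plainoff}
\end{align}

\noindent\textbf{Aligned variant.} Before the rotation, $\bar u_{ij}d_i$ and $\bar u_{ij}d_j$ have equal imaginary parts. The rotation preserves the sum of these parts, so it cannot decrease the sum of their squares. Hence it reduces $\Omega$ by at least $2|h_{ij}|^2$. An exceptional sweep never increases $\Omega$, and so $\cP\ge\cP_0$.

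The claim follows if $\omega=0$, $\Delta>\eta\omega$ or $\cP_0>\eta^2\omega^2$. Otherwise, either some $\chi_s$ exceeds $\eta\omega$ and Lemma~\ref{lem-defl} applies, or Lemma~\ref{lem-twist} applies. An exceptional sweep then reduces $\Omega$ in expectation by at least
\begin{align*}
\min\big\{3\eta^2/256,\ \alpha^2/4\big\}\,\omega^2\ge\ell^{-12}\omega^2/128 .
\end{align*}
On the outcome $\star$ it is performed with probability $\ell^{-7}$, so $\cP\ge\beta\omega^2$.
\end{proof}

\subsection{Iteration complexity}
Let $\gamma=\beta/(34816R^2)$ and $\Phi=\Theta+\gamma\Omega$. The algorithm does not use $\gamma$. A subscript $t$ denotes the value after $t$ iterations.

\begin{theorem}\label{thm-rate}
For both variants and in both settings, $\omega_t^2\le\Phi_t/(\beta\gamma)$ and
\begin{align}
\EE[\Phi_t]\le3\Big(1-\frac{\gamma}{4(n^2+1)}\Big)^t+8\theta .
\end{align}
\end{theorem}
\begin{proof}
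The first claim follows from \eqref{Omega} and \eqref{plainoff}. For the second, put $a=\beta/8$, so that $\gamma=a/(32\cdot136R^2)$. By Lemma~\ref{lem-pl} and the inequality of arithmetic and geometric means, $2a(\Theta-\theta)\le136R^2\cG+a^2(\Theta+\omega^2)$. Equivalently,
\begin{align*}
\cG/32\ge\gamma\big(2(\Theta-\theta)-a(\Theta+\omega^2)\big).
\end{align*}
Let $\EE_t$ denote expectation given the current state. Summing over the $n^2+1$ outcomes and using Lemma~\ref{lem-step}, we obtain
\begin{align*}
(n^2+1)\big(\EE_t[\Phi_{t+1}]-\Phi_t\big)&\le-\cG/16+\gamma\omega\sqrt{\cG}-\gamma\cP\\
&\le-\cG/32+8\gamma^2\omega^2-\gamma\cP\\
&\le-\gamma\big(\Theta+\cP-\beta\omega^2/4-2\theta\big),
\end{align*}
where the last line uses $8\gamma\le a\le1$. Lemma~\ref{lem-beta} gives $\Theta+\cP\ge\Theta/2+\beta\omega^2/2$. Also, $\Phi\le\Theta+\gamma(2\omega^2+\Theta)\le2\Theta+\beta\omega^2$. The last bracket is therefore at least $(\Phi_t-8\theta)/4$, and
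\begin{align*}
\EE_t[\Phi_{t+1}]-8\theta\le\Big(1-\frac{\gamma}{4(n^2+1)}\Big)(\Phi_t-8\theta).
\end{align*}
Since $\Phi_0\le3$, iterating this inequality completes the proof.
\end{proof}

Setting (S1) gives linear convergence whether or not \eqref{problem} has a minimizer.

\begin{corollary}\label{cor-all}
Let $\mu=0$ and $0<\epsilon<1$. After $t=\O(n^4\beta^{-1}\log(n/(\beta\epsilon)))$ iterations,
\begin{align*}
\EE\Big[\Delta_t^2+\omega_t^2+\min_\pi\sum_i\big|[\D_t]_{ii}-\lambda_{\pi(i)}\big|^2\Big]\le\epsilon^2,
\end{align*}
where $\pi$ ranges over permutations. For the aligned variant, $t=\O(n^4\log^{19}(n)\log(n/\epsilon))$ for every $\A$. For the plain variant, if $\A$ is first multiplied by a uniformly random phase, then $t=\O(n^8\log(n/\epsilon))$ with probability at least $0.9$ over the phase.
\end{corollary}
\begin{proof}
By the Hoffman--Wielandt inequality for the normal matrices $\D$ and $\N$, the minimum over $\pi$ is at most $\nF{\D-\N}^2\le2(\omega^2+\Delta^2)$. Now apply Theorem~\ref{thm-rate} with $R=n$ and $\theta=0$. For a uniformly random angle $\vartheta$ and $0<c\le1$, we have $\Pr(|\cos\vartheta|<c)\le c$. A union bound over pairs of eigenvalues gives $\nu\le5n^2$ with probability at least $0.9$.
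\end{proof}

The regularizer replaces $R=n$ by a logarithm, and it also controls the conditioning of $\B_t$.

\begin{corollary}\label{cor-kappa}
Let $\A$ have an eigenvector matrix of condition number at most $\kappa$, and let $0<\epsilon<1$. Put $\psi=c_0n\kappa/(\beta\epsilon)$ for a sufficiently large absolute constant $c_0$, and take $\mu=\psi^{-4}$. After $t=\O(n^2\beta^{-1}\log^3\psi)$ iterations, with probability at least $0.9$,
\begin{align*}
\Delta_t\le\epsilon,\qquad\|\B_t\|\|\B_t^{-1}\|\le90n\kappa,\qquad\nF{\A-\B_t\D_t\B_t^{-1}}\le\epsilon .
\end{align*}
In particular, if the spectrum is real, the plain variant needs $\O(\log^3(n\kappa/\epsilon))$ sweeps.
\end{corollary}
\begin{proof}
Here $R\le5\ln\psi$. By Theorem~\ref{thm-rate}, the stated number of iterations gives $\EE[\Phi_t]\le9\theta$. By Markov's inequality, $\Phi_t\le180n\kappa\mu$ with probability at least $0.9$. On this event, $\Delta_t^2\le180n\kappa\mu\le\epsilon^2$ and $\|\B_t\|\|\B_t^{-1}\|\le\rho_t/2\le90n\kappa$. Finally, $\A-\B_t\D_t\B_t^{-1}=\B_t\E_t\B_t^{-1}$ has squared Frobenius norm at most
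\begin{align*}
(90n\kappa)^2\,\frac{180n\kappa\mu}{\beta\gamma}=\O\Big(\frac{n^3\kappa^3\ln^2\psi}{\beta^2\psi^4}\Big)=\O\Big(\frac{\epsilon^3}{c_0^3}\Big),
\end{align*}
which is at most $\epsilon^2$ for large $c_0$.
\end{proof}

To remove $\kappa$, we use Theorem~1.5 and Lemma~3.1 of \citet{BKMS}. Let $\|\A\|\le1$ and $0<\epsilon_1<1$, and let $\G_n$ have independent centered complex Gaussian entries of variance $1/n$. Almost surely, $\A+\epsilon_1\G_n$ has distinct eigenvalues $\tilde\lambda_i$. Let $\kappa_i$ be the norms of its spectral projectors. The cited results state that, for every open set $\mathcal{B}\subset\mathbb{C}$,
\begin{align}
\EE\sum_{\tilde\lambda_i\in\mathcal{B}}\kappa_i^2\le\frac{n^2\,\mathrm{area}(\mathcal{B})}{\pi\epsilon_1^2},\label{bkms}
\end{align}
and that some eigenvector matrix has condition number at most $(n\sum_i\kappa_i^2)^{1/2}$.

\begin{theorem}\label{thm-main}
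Let $\A\in\mathbb{C}^{n\times n}$ be any matrix with $\nF{\A}\le1/2$, and let $0<\epsilon<1$. Run the aligned variant on $\A+\epsilon_1\G_n$, where $\epsilon_1=\epsilon/(20\sqrt n)$. Choose $\mu$ and $t$ as in Corollary~\ref{cor-kappa} for $\kappa=400n^2/\epsilon$ and accuracy $\epsilon/2$. Then, with probability at least $0.88$,
\begin{align*}
\nF{\A-\B_t\D_t\B_t^{-1}}\le\epsilon\qquad\text{and}\qquad\|\B_t\|\|\B_t^{-1}\|=\O(n^3/\epsilon).
\end{align*}
The run consists of $\O(\log^{19}(n)\log^3(n/\epsilon))$ sweeps, each of expected cost $\O(n^3)$.
\end{theorem}
\begin{proof}
Since $\EE\nF{\G_n}^2=n$, we have $\epsilon_1\nF{\G_n}\le\epsilon/2$ with probability at least $0.99$. On this event the perturbed matrix has Frobenius norm at most one, so its spectrum lies in the open disc $\mathcal{B}$ of radius $2$ about the origin. By \eqref{bkms} and Markov's inequality, $\sum_{\tilde\lambda_i\in\mathcal{B}}\kappa_i^2\le400n^2/\epsilon_1^2$ with probability at least $0.99$. When both events occur, the perturbed matrix has an eigenvector matrix of condition number at most $20n^{3/2}/\epsilon_1=\kappa$. Corollary~\ref{cor-kappa} and the triangle inequality complete the proof.
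\end{proof}

The backward error can be checked in $\O(n^3)$ operations, so independent repetitions make the failure probability as small as desired.

\section{Conclusion and future work}
For problem \eqref{problem}, the freedom to rotate the factor of the iterate removes the condition number of the Hessian from the complexity of subspace descent, while an iteration still costs $\O(n)$ on average. This gives a Jacobi-type method that converges linearly on every matrix and, after a small perturbation, diagonalizes every matrix in nearly cubic time.

The results have three limitations. First, they assume exact arithmetic. Second, the constants and the powers of $\log n$ are far too large to predict practical performance, and we have not run numerical experiments. Third, for general complex spectra the polylogarithmic bound relies on exceptional sweeps, whose deflations use power iterations and reflectors rather than a single pivot pair. Without them we obtain only the polynomial bound for the plain variant. It is open whether a rule based on one pivot pair at a time can match Theorem~\ref{thm-main}, and whether the same holds for cyclic or parallel pivot orders.

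\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem-power}
Given $\Z\in\mathbb{C}^{m\times m}$ with $m\le n$, one can find in $\O(m^2\log n)$ operations a unit vector $\x$ such that $|\x^*\Z\x|\ge\|\Z\|/4$ with probability at least $1-1/(4n)$.
\end{lemma}
\begin{proof}
We may assume $\Z\ne\mathbf{0}$. With the stated probability, a complex Gaussian vector has squared cosine at least $1/(4n^2)$ with a fixed top right singular vector of $\Z$. Multiply it $\lceil\log_2(2n)\rceil$ times by $\Z^*\Z$ and normalize to get $\mathbf{v}$. At least half of the squared norm of $\mathbf{v}$ then lies on singular values of size at least $\|\Z\|/\sqrt2$, so $\|\Z\mathbf{v}\|\ge\|\Z\|/2$. The compression of $\Z$ to $\mathrm{span}\{\mathbf{v},\Z\mathbf{v}\}$ thus has norm at least $\|\Z\|/2$. Its Hermitian or its skew-Hermitian part has norm at least $\|\Z\|/4$. Take for $\x$ a dominant eigenvector of the larger part.
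\end{proof}

\begin{lemma}\label{lem-schur}
If $\Z$ is supported on pairs with $\tau\le|\delta_{ij}|\le6\tau$, then $\|\cY(\Z)\|=\O(\|\Z\|/\tau)$.
\end{lemma}
\begin{proof}
Fix a smooth, compactly supported $\phi:\mathbb{C}\to\mathbb{C}$ with $\phi(z)=1/z$ for $1\le|z|\le6$. By Fourier inversion, $\phi(z)=\int_{\mathbb{C}}\hat\phi(\xi)e^{\iu\re(\bar\xi z)}\,d\xi$ with $\hat\phi$ integrable. Let $\Q_\xi$ be the diagonal unitary matrix with entries $e^{\iu\re(\bar\xi d_j)/\tau}$. The matrix with entries $z_{ij}/\delta_{ij}$ equals $\tau^{-1}\int\hat\phi(\xi)\Q_\xi\Z\Q_\xi^*\,d\xi$. Its norm, and hence that of its Hermitian part, is at most $\tau^{-1}\|\Z\|\int|\hat\phi|$.
\end{proof}

\begin{lemma}\label{lem-product}
Let $\G$ be skew-Hermitian with zero diagonal, and let $m=n(n-1)/2$. Let $\U$ be a product of $L$ independent copies of $e^{\W}$, where $\W=(m/L)\G^{ij}$ for a uniformly random pair $\{i,j\}$. Then $\EE\nF{\U-e^\G}^2\le n^2\nF{\G}^2/L$.
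\end{lemma}
\begin{proof}
We have $\EE[\W]=\G/L$ and $\EE\nF{\W}^2=m\nF{\G}^2/L^2$. Every skew-Hermitian $\Z$ satisfies $\|e^\Z-\I-\Z\|_1\le\nF{\Z}^2/2$. Hence the contraction $\T=\EE[e^\W]$ satisfies $\|\T-e^{\G/L}\|_1\le(m+1)\nF{\G}^2/(2L^2)$. Since $\EE[\U]=\T^L$, telescoping gives
\begin{align*}
\EE\nF{\U-e^\G}^2=2\re\tr\big(e^{-\G}(e^\G-\T^L)\big)\le2L\|\T-e^{\G/L}\|_1\le\frac{(m+1)\nF{\G}^2}{L},
\end{align*}
and $m+1\le n^2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu et al.(2018)]{AGLOW} Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. \emph{STOC}, 2018.
\bibitem[Altschuler and Parrilo(2023)]{AP23} J. M. Altschuler and P. A. Parrilo. Near-linear convergence of the random Osborne algorithm for matrix balancing. \emph{Math. Program.} 198, 2023.
\bibitem[Banks et al.(2021)]{BKMS} J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Comm. Pure Appl. Math.} 74, 2021. Numbering as in arXiv:1906.11819.
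\bibitem[Banks et al.(2022)]{BGS} J. Banks, J. Garza-Vargas and N. Srivastava. Global convergence of Hessenberg shifted QR, Parts I--III. arXiv preprints, 2021--2022.
\bibitem[Banks et al.(2023)]{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.} 23, 2023.
\bibitem[Begovi\'c Kova\v{c} and Perkovi\'c(2022)]{BP22} E. Begovi\'c Kova\v{c} and A. Perkovi\'c. Convergence of the Eberlein diagonalization method under the generalized serial pivot strategies. arXiv:2212.07774, 2022.
\bibitem[Begovi\'c Kova\v{c} et al.(2026)]{BMP26} E. Begovi\'c Kova\v{c}, M. Milolo\v{z}a Pandur and A. Perkovi\'c. Convergence and mixed-precision preconditioning for the naive Jacobi eigenvalue algorithm. arXiv:2607.20749, 2026.
\bibitem[Campbell(2019)]{Ca19} E. Campbell. Random compiler for fast Hamiltonian simulation. \emph{Phys. Rev. Lett.} 123, 2019.
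\bibitem[Darmwal and Rajawat(2023)]{DR23} Y. Darmwal and K. Rajawat. Low-complexity subspace-descent over symmetric positive definite manifold. arXiv:2305.02041, 2023.
\bibitem[Detherage and Shah(2025)]{DS25} I. Detherage and R. Shah. Matrix factorizations with uniformly random pivoting. arXiv:2505.02023, 2025.
\bibitem[Eberlein(1962)]{Eb62} P. J. Eberlein. A Jacobi-like method for the automatic computation of eigenvalues and eigenvectors of an arbitrary matrix. \emph{J. Soc. Indust. Appl. Math.} 10, 1962.
\bibitem[Goldstine and Horwitz(1959)]{GH59} H. H. Goldstine and L. P. Horwitz. A procedure for the diagonalization of normal matrices. \emph{J. ACM} 6, 1959.
\bibitem[Greengard and Rokhlin(1987)]{GR87} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem[Gutman and Ho-Nguyen(2023)]{GH23} D. H. Gutman and N. Ho-Nguyen. Coordinate descent without coordinates: tangent subspace descent on Riemannian manifolds. \emph{Math. Oper. Res.} 48, 2023.
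\bibitem[Han et al.(2024)]{HJM24} A. Han, P. Jawanpuria and B. Mishra. Riemannian coordinate descent algorithms on matrix manifolds. \emph{ICML}, 2024.
\bibitem[Hari(1982)]{Ha82} V. Hari. On the global convergence of the Eberlein method for real matrices. \emph{Numer. Math.} 39, 1982.
\bibitem[He and Kressner(2025)]{HK25} H. He and D. Kressner. A simple, randomized algorithm for diagonalizing normal matrices. \emph{Calcolo} 62, 2025.
\bibitem[Mehl(2008)]{Me08} C. Mehl. On asymptotic convergence of nonsymmetric Jacobi algorithms. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem[Ruhe(1968)]{Ru68} A. Ruhe. On the quadratic convergence of a generalization of the Jacobi method to arbitrary matrices. \emph{BIT} 8, 1968.
\bibitem[Shroff(1990)]{Sh90} G. M. Shroff. A parallel algorithm for the eigenvalues and eigenvectors of a general complex matrix. \emph{Numer. Math.} 58, 1990.
\bibitem[Veseli\'c(1976)]{Ve76} K. Veseli\'c. A convergent Jacobi method for solving the eigenproblem of arbitrary real matrices. \emph{Numer. Math.} 25, 1976.
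\bibitem[Voevodin(1967)]{Vo67} V. V. Voevodin. An extension of the method of Jacobi (in Russian). \emph{Computing Methods and Programming} VIII, 1967.
\end{thebibliography}

\end{document}
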